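# Multi Tier-Based Strict Locality Is Decidable for Regular String Languages and Undecidable for Regular Tree Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The *multi tier-based strictly local* (MTSL) languages have been proposed as a common model of phonological patterns over strings and syntactic patterns over trees. Existing learners fix the width of the banned factors in advance. This paper asks whether a given regular pattern is MTSL at any width, and how large that width must be. For a string language given by a deterministic automaton with $m$ states over $n$ symbols, I show that the question is PSPACE-complete, and solvable in polynomial time for fixed $n$. If any width suffices, then width $(mn)^{O(n^2)}$ does. The quadratic exponent is optimal once $m$ exceeds a fixed polynomial in $n$. For regular tree languages, with the mother and immediate-sibling relations used by Swanson (2025), the question is undecidable over a ten-symbol alphabet, and the width has no computable bound. It becomes decidable when immediate siblinghood is replaced by sibling order.

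## 1 Introduction

A theory of possible human languages should let us tell whether a given pattern falls under it. Subregular linguistics states such theories as classes of formal languages, so this requirement becomes an algorithmic question: given an automaton for a pattern, does the pattern belong to the class?

The *tier-based strictly local* (TSL) languages (Heinz et al., 2011) describe dependencies that become local when irrelevant symbols are erased. In Finnish vowel harmony, for example, one erases the consonants and neutral vowels, and then bans adjacent vowels that disagree in backness. Similar analyses over trees cover movement (Graf, 2022) and case (Hanson, 2023). A whole language imposes constraints on several tiers together, which leads to the class MTSL (De Santo and Graf, 2019).

Swanson (2025) gives a learner for MTSL grammars of width 2 that treats strings and trees alike, and proposes extending its search to wider factors. This raises two questions. How wide must the search go? And can we tell when no width will be enough? For a single tier over strings, membership has a known decision procedure (Lambert and Rogers, 2020). I know of no published procedure for MTSL.

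This paper answers both questions, and the answers distinguish strings from trees. For regular string languages, I give a decision procedure and show that the necessary width is polynomial in the number of states, with degree quadratic in the alphabet size. For regular tree languages, no decision procedure and no computable width bound exist. The cause is adjacency between sisters: if constraints can mention only the order of sisters, the problem is decidable again.

Section 2 gives definitions, and Section 3 reviews earlier work. Section 4 develops the procedure for strings, Section 5 illustrates it, and Section 6 proves lower bounds. Section 7 treats trees, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Strings and Trees

Let $\Sigma$ be an alphabet of $n\ge1$ symbols. A *tier* is a subset of $\Sigma$. Trees are finite, ordered, unranked and labelled. Regular tree languages are given by tree automata or, equivalently, by monadic second-order (MSO) formulas. The *daughter string* of a node lists its daughters' labels in order.

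**Definition 2.1** (Tier Projection). For a string $w$, put $\hat w={\rtimes}w{\ltimes}$. Let $\pi_T$ erase the symbols of $\Sigma-T$, and put $\tau_T(w)=\pi_T(\hat w)$.

For a tree $t$, form $\tau_T(t)$ by adding a new root $\rtimes$, replacing each node labelled in $\Sigma-T$ by its sequence of daughters, and then giving each leaf its own daughter $\ltimes$.

**Definition 2.2** (Factor). For strings, a *factor* is a string, and it occurs wherever it is a contiguous substring. For trees, a factor is a finite connected labelled structure over the mother and immediate-left-sibling relations. It occurs in a tree if it maps homomorphically into that tree. The *width* of a factor is its number of elements.

### 2.2 Grammars and Closures

**Definition 2.3** (MTSL). A structure $x$ *obeys* the constraint $\langle f,T\rangle$ if $f$ does not occur in $\tau_T(x)$. A language is *MTSL-$k$* if it consists of the structures obeying some finite set of constraints of width at most $k$. It is *MTSL* if it is MTSL-$k$ for some $k$, and *strictly local* (SL) if the tier $\Sigma$ alone suffices.

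**Definition 2.4** (Closure). The language $\mathrm{cl}_k(P)$ consists of the structures that obey every constraint of width at most $k$ obeyed by all of $P$.

This is the least MTSL-$k$ language containing $P$. For $k=2$, it corresponds to the canonical grammar of Swanson (2025).

A language *separates* $P$ from $N$ if it contains $P$ and is disjoint from $N$. Some MTSL language does so iff $\mathrm{cl}_k(P)\cap N=\varnothing$ for some $k$. Taking $N$ to be the complement of $P$ gives the question whether $P$ is MTSL. The more general question covers patterns for which some forms have no grammaticality judgment.

## 3 Existing Approaches

Membership is decidable for the SL string languages (Caron, 2000) and the TSL string languages (Lambert and Rogers, 2020; Lambert, 2023). Lambert (2026) develops algebraic tests for classes defined by propositional logic over several tiers. MTSL permits only conjunctions of bans. Its tiers cannot be tested one at a time, since different ill-formed strings may be excluded on different tiers.

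The closest work in method is that of Place et al. (2014). They decide separation of regular languages by locally testable languages by bounding the width, and they show that the problem is undecidable for context-free inputs. Their setting has no tiers. In Section 7 the input is a single regular tree language, and context-free languages arise from its projections.

Section 4 borrows two further ideas. The 2-paths of Jardine and Heinz (2016), also used by Swanson (2025), let one stretch of a string stand for many tiers at once. The requirement that counters grow large between resets comes from the S-automata of Bojańczyk and Colcombet (2006).

Bare decidability for strings can also be derived from general boundedness theorems (Hashiguchi, 1982; Colcombet and Löding, 2010), as Section 7.2 shows. The direct argument below supplies the optimal exponent and the polynomial-space bound.

## 4 A Decision Procedure for Strings

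Let $P$ and $N$ be given by nondeterministic automata (NFAs) with at most $m\ge2$ states each. Assume $P\ne\varnothing$, since separation is otherwise trivial.

Let $F_T$ be the set of substrings of the strings $\tau_T(w)$ with $w\in P$. Thus $w\in\mathrm{cl}_k(P)$ iff, for every $T$, all substrings of $\tau_T(w)$ of length at most $k$ lie in $F_T$. Projecting an occurrence to a smaller tier gives

$$S\subseteq T \text{ and } u\in F_T\quad\Longrightarrow\quad \pi_S(u)\in F_S.\tag{1}$$

### 4.1 Marked Strings

Although there are $2^n$ tiers, (1) suggests checking each interval on just one: the tier of symbols that are rare in that interval. Marks make rarity visible to a finite automaton.

**Definition 4.1** (Marking). A *marking* of $w$ distinguishes some positions of $\hat w$ other than the end markers. For an interval $J$ of positions, let

$$T(J)=\{\sigma\in\Sigma : J\text{ contains at most one marked }\sigma\}.$$

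The marking is *sound* if $\pi_{T(J)}(\hat w[J])\in F_{T(J)}$ for every $J$.

A *$\sigma$-gap* is the stretch strictly between two consecutive marked $\sigma$'s. Its *size* is the number of $\sigma$'s in it. A marking is *$s$-spaced* if all gaps, for all symbols, have size at least $s$.

**Lemma 1.**

(a) *If $w$ has a sound $k$-spaced marking, then $w\in\mathrm{cl}_k(P)$.*

(b) *If $w\in\mathrm{cl}_{n(2s+1)+2}(P)$, then $w$ has a sound $s$-spaced marking.*

*Proof.* (a) Suppose $\pi_S(\hat w[J])$ has length at most $k$. Each $\sigma\in S$ occurs at most $k$ times in $J$, so at most one of these occurrences is marked. Hence $S\subseteq T(J)$. Soundness and (1) give $\pi_S(\hat w[J])\in F_S$.

(b) Mark every $(s+1)$-th occurrence of each symbol. Each symbol of $T(J)$ then occurs at most $2s+1$ times in $J$. So $\pi_{T(J)}(\hat w[J])$ has length at most $n(2s+1)+2$, and it lies in $F_{T(J)}$. □

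### 4.2 Checking Soundness

Soundness does not mention a width, so one automaton serves for all widths. Put

$$M=(m+2)\bigl(1+3^n\,n!\,(m+3)^{n+1}\bigr)^{2n+1}=(mn)^{O(n^2)}.$$

**Lemma 2.** *The sound markings of strings in $N$ are accepted by an NFA $\mathcal B$ with at most $M$ states. Its states have descriptions of polynomial length, and its initial states, final states and transitions can be recognized in polynomial time.*

*Proof.* Let $\mathcal A$ be an NFA for ${\rtimes}P{\ltimes}$ with at most $m+2$ states, each lying on an accepting path. A *$T$-run* on $x_1\cdots x_j$ is a sequence of states $q_0,\dots,q_j$ such that, for each $i$, some path from $q_{i-1}$ to $q_i$ has a label $y$ with $\pi_T(y)=\pi_T(x_i)$. Empty paths are allowed, and $q_0$ and $q_j$ are arbitrary. A $T$-run exists iff $\pi_T(x_1\cdots x_j)\in F_T$. Each step can be checked by graph reachability.

A *monitor* started at position $i$ guesses a chain

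$$\Sigma=T_0\supsetneq T_1\supsetneq\cdots\supsetneq T_n=\varnothing$$

and begins a $T_h$-run for each $h$. It also counts the marks on each symbol, up to two. On reading position $j$, it computes $T([i,j])$ from these counts and fails unless this tier is some $T_h$. It then drops the runs for $T_0,\dots,T_{h-1}$ and extends each remaining run by one step, failing if it cannot. A monitor has at most $3^n n!(m+3)^{n+1}$ states.

The automaton $\mathcal B$ checks membership in ${\rtimes}N{\ltimes}$, ignoring marks, and requires that none of the following monitors fail:

- One monitor starts at the first position and runs to the end.
- One monitor starts directly after each marked $\sigma$. It is discarded just before the second further marked $\sigma$, if there is one.

At most $2n+1$ monitors are active at once, so $M$ states suffice.

Suppose the marking is sound. For each monitor, $T([i,j])$ starts at $\Sigma$ and loses at most one symbol per step, so its values fit into a chain. For each $T_h$, take the last position $j$ read by the monitor with $T_h\subseteq T([i,j])$. Soundness and (1) supply a $T_h$-run on $[i,j]$. Thus all monitors can succeed.

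Conversely, suppose all monitors succeed. Extend a given interval $J$ leftwards as far as possible without changing $T(J)$, obtaining $[i,j]$. Either $i$ is the first position, or position $i-1$ is a marked $\sigma$ and $[i,j]$ contains exactly one marked $\sigma$. In both cases a monitor starts at $i$ and reads $j$. It provides a $T(J)$-run on $[i,j]$, and hence on $J$. □

### 4.3 Widening the Gaps

Repeating a substring enlarges the gaps of one symbol, but it may create small gaps for another. The next lemma controls this interference.

**Lemma 3.** *If $\mathcal B$ accepts a $4^nM$-spaced marking, then it accepts a $k$-spaced marking for every $k$.*

*Proof.* Suppose that, in an accepted string, every $\rho$-gap has size at least $b_\rho$, for each $\rho\in\Sigma$. Fix $\sigma$ with $b_\sigma>2^nM$ and an integer $R\ge1$. We construct an accepted string whose $\sigma$-gaps have size at least $R$, and whose $\rho$-gaps have size at least $b_\rho/2$ for $\rho\neq\sigma$.

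Fix an accepting run. For a cut $p$ between positions, let $\mathrm{left}_\rho(p)$ count the $\rho$'s between the previous marked $\rho$ and $p$. Define $\mathrm{right}_\rho(p)$ symmetrically. The value is $\infty$ if the relevant mark does not exist. Then

$$\mathrm{left}_\rho(p)+\mathrm{right}_\rho(p)\ge b_\rho.$$

Colour $p$ with its state in the run and the set $\{\rho:\mathrm{left}_\rho(p)\ge b_\rho/2\}$. There are at most $2^nM$ colours.

In each $\sigma$-gap, two cuts $p<p'$ that directly follow $\sigma$'s have the same colour. The substring $v$ between them contains a $\sigma$ and no marked $\sigma$. Replace $v$ by $v^R$, in all $\sigma$-gaps at once. The result is accepted, and its $\sigma$-gaps have size at least $R$.

Every $\rho$-gap of the result has one of two forms. It may be an old gap with some substrings repeated, in which case its size is at least $b_\rho$. Otherwise it runs from the last marked $\rho$ in one copy of some $v$ to the first marked $\rho$ in the next copy. Its size is then $\mathrm{left}_\rho(p')+\mathrm{right}_\rho(p)$. If the first term is below $b_\rho/2$, then so is $\mathrm{left}_\rho(p)$, because the colours agree. The second term then exceeds $b_\rho/2$. This completes the construction.

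Now start with every $b_\rho=4^nM$ and treat each symbol in turn, with $R=2^nk$. Before a symbol is treated, its bound is halved at most $n-1$ times, so it still exceeds $2^nM$. Afterwards its bound is halved at most $n-1$ times, so it remains at least $k$. □

### 4.4 Algorithm

**Algorithm 1** (MTSL separation)

**Data:** NFAs for $P$ and $N$.
**Result:** Whether an MTSL language separates $P$ from $N$.

1. Put $s=4^nM$. Equip $\mathcal B$ with one counter per symbol, each initially $s$.
2. On an unmarked $\sigma$, increase its counter, up to a maximum of $s$.
3. Allow a marked $\sigma$ only when its counter equals $s$, and reset that counter to $0$.
4. Answer "separable" iff no final state is reachable.

**Theorem 1.** *Let $P,N\subseteq\Sigma^*$ have NFAs with at most $m\geq2$ states, and let $|\Sigma|=n$. If an MTSL language separates $P$ from $N$, then $\mathrm{cl}_K(P)$ does, where*

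$$K=n(2\cdot4^nM+1)+2=(mn)^{O(n^2)}.$$

*Separability is decidable in polynomial space, and in polynomial time for each fixed $n$.*

*Proof.* Algorithm 1 tests whether $\mathcal B$ accepts an $s$-spaced marking. If it does, Lemmas 3, 2 and 1(a) show that $\mathrm{cl}_k(P)$ meets $N$ for every $k$. If it does not, Lemmas 2 and 1(b) show that $\mathrm{cl}_K(P)$ is disjoint from $N$.

The graph searched has at most $M(s+1)^n=(mn)^{O(n^3)}$ vertices, which is polynomial for fixed $n$. In general its vertices have polynomial-length descriptions, so Savitch's theorem gives polynomial space. □

## 5 Example

Let $\Sigma=\{s,ʃ\}$, and let $N$ be the complement of $P$. Ordinary harmony is $P=s^*\cup ʃ^*$. Every string in $N$ has two adjacent symbols that differ. Under any marking, this two-symbol interval has tier $\Sigma$ and violates soundness. So $\mathcal B$ accepts nothing, and $P$ is MTSL.

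Now let $P$ require only that the first and last symbols agree. Take $w=s^{2k+2}ʃ^{2k+2}\in N$, and mark every $(k+1)$-th occurrence of each symbol. An interval omitting $\ltimes$ also occurs in ${\rtimes}ws{\ltimes}$, and an interval omitting $\rtimes$ also occurs in ${\rtimes}ʃw{\ltimes}$. Both $ws$ and $ʃw$ belong to $P$. The remaining interval is all of $\hat w$, whose tier is empty. The marking is therefore sound and $k$-spaced for every $k$, and $P$ is not MTSL.

## 6 Lower Bounds for Strings

The automaton $\mathcal B$ keeps about $n^2$ runs active at once. This section shows that an MTSL grammar can enforce that many independent conditions on one stretch of a string, although the automaton for its language checks only one of them at a time.

**Definition 6.1** (Checker System). A *checker system* consists of integers $r\ge2$ and $\ell\ge1$, and deterministic automata (DFAs) $C_{ij}$ over $\{0,1\}$ for $0\le i,j<r$. Its *graph* has vertex set $\{0,1\}^\ell$, with an edge $X\to Y$ iff every $C_{ij}$ accepts $XY$.

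We encode such a system over $3r+7$ symbols. These are the *posts* $e_0,\dots,e_{3r-1}$, with indices read modulo $3r$, the symbols of $\Delta=\{0,1,\#\}$, and $\mathsf z,\mathsf g,\mathsf s,\mathsf t$. The ordered pair $(e_a,e_b)$ is a *checking pair* if

$$\lfloor b/r\rfloor\equiv\lfloor a/r\rfloor+2\pmod 3.$$

Its *checker* is $C_{a\bmod r,\;b\bmod r}$. Neither $(e_a,e_a)$ nor $(e_a,e_{a+1})$ is a checking pair.

A *block* $R_i$ is a string in $(e_i\mathsf z)^+$. A *joint* $u_i$ is $\#X$ for some vertex $X$ if $r$ divides $i+1$, and is $\#$ otherwise. Let $B$ consist of the strings

$$\alpha\,R_a u_a R_{a+1}\cdots u_{b-1}R_b\,\beta,\qquad 0\le a\le b,\quad \alpha\in\{\mathsf g,\mathsf s\},\quad\beta\in\{\mathsf g,\mathsf t\}.$$

Let $G\subseteq B$ consist of the strings with no joint, together with those that have one joint and contain $\mathsf g$.

Next, let $V$ be the union of the following languages, where $e,e'$ range over posts:

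- $e^+u\,e'^+$ for $u\in\Delta^*$, provided that if $(e,e')$ is a checking pair, its checker accepts $u$ with the $\#$'s erased;
- $\mathsf s\Delta^*e^+$ and $e^+\Delta^*\mathsf t$;
- $\mathsf s\{0,1\}^*\mathsf t$.

Take a polynomial-size NFA for $V$, with its states numbered from $2$ upwards. We use the familiar device of writing a run into a string to make the language local. Let $H$ consist of the strings

$$\mathsf z^{q_0}x_1\mathsf z^{q_1}\cdots x_j\mathsf z^{q_j}$$

such that $q_0,\dots,q_j$ is an accepting run on $x_1\cdots x_j$.

Finally, put $L=G\cup H$. A DFA for $H$ need only remember the previous state number, the last symbol other than $\mathsf z$, and the current count of $\mathsf z$'s. So a DFA for $L$ can be built in time polynomial in $r$, $\ell$ and the sizes of the checkers.

**Lemma 4.** *If the graph is acyclic, then $L$ is MTSL.*

*Proof.* Both $B$ and $H$ are SL, since their defining conditions concern substrings of bounded length. For $w\in H$, every length-4 substring of $\hat w$ contains $\mathsf{zz}$, whereas no string of $B$ contains $\mathsf{zz}$. So a window from $B$ cannot overlap a window from $H$ in four symbols. If all sufficiently wide windows of a string come from $B\cup H$, they therefore all come from the same one of these languages. Hence $B\cup H$ is SL.

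Impose the following constraints:

1. On $\Sigma$, impose those defining $B\cup H$.
2. On $\{\mathsf g,\#\}$, ban $\mathsf g\#\#$ and $\#\#\mathsf g$.
3. For each checking pair $(e,e')$, on $\{e,e',0,1\}$, ban $eye'$ whenever its checker rejects $y\in\{0,1\}^{2\ell}$.
4. On $\{\mathsf s,\#,\mathsf t\}$, ban $\mathsf s\#^j\mathsf t$ for $1\le j\le r(2^\ell+3)$.

Strings of $H$ obey these constraints by the definition of $V$. Strings of $G$ obey them because they have at most one joint, have only consecutive posts, and lack $\mathsf s$ or $\mathsf t$ if they have a joint.

Suppose $w\notin L$ obeys them. By (1) in this list, $w\in B-G$. By (2), it contains no $\mathsf g$. By (4), it has more than $r(2^\ell+3)$ joints, so at least $2^\ell+3$ of its joints carry vertices. Write $X_h$ for the vertex in $u_{hr-1}$.

Suppose $X_{h-1},\dots,X_{h+2}$ are all present. For any $0\le i,j<r$, the string contains the blocks $R_{(h-1)r+i}$ and $R_{(h+1)r+j}$. Their posts form a checking pair with checker $C_{ij}$. Their indices differ by less than $3r$, so neither post occurs between them. The bits between them spell $X_hX_{h+1}$, so $C_{ij}$ accepts this string by (3). Hence $X_h\to X_{h+1}$.

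Discarding the first and last vertices leaves a walk through more than $2^\ell$ vertices. This contradicts acyclicity. □

**Lemma 5.** *If the graph has a walk $X_1\to\cdots\to X_k$, then $L$ is not MTSL-$k$.*

*Proof.* Let

$$w=\mathsf s\,R_0u_0R_1\cdots R_{(k+1)r-1}\,\mathsf t,$$

with $R_i=(e_i\mathsf z)^k$ and $u_{hr-1}=\#X_h$. Then $w\notin L$. We show that $w\in\mathrm{cl}_k(L)$.

Let $f$ be a substring of $\tau_T(w)$ of length at most $k$. Call a block *visible* if it contains a symbol of $T$. Each visible block contributes at least $k$ symbols to the projection. So $f$ lies in the projection of a *segment* running from one visible block, or $\rtimes$, to the next visible block, or $\ltimes$, inclusive.

If $\mathsf z\in T$, every block is visible. The segment then occurs in $\hat v$ for some $v\in G$ of the form $\mathsf sR\mathsf g$, $\mathsf gRuR'\mathsf g$ or $\mathsf gR\mathsf t$.

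If $\mathsf z\notin T$, then $H$ and $V$ have the same projections, so it suffices to find $f$ in a projection of $V$. Let $u$ be the concatenation of the joints in the segment. There are three cases.

*Both ends are blocks*, say $R_a$ and $R_b$. The segment projects as $e_a^k u e_b^k$ does. Since no visible block intervenes, $b\le a+3r$. If $(e_a,e_b)$ is a checking pair, it follows that $\lfloor b/r\rfloor=\lfloor a/r\rfloor+2$. The bits of $u$ then spell some $X_hX_{h+1}$, which every checker accepts. So $e_a^kue_b^k\in V$.

*Exactly one end is a block*, with post $e$. Use $\mathsf sue^k\in V$ or $e^ku\mathsf t\in V$.

*No block is visible.* Then $\tau_T(w)=\tau_T(\mathsf su\mathsf t)$. If $\#\notin T$, this is a projection of a string in $\mathsf s\{0,1\}^*\mathsf t$. If $\#\in T$, then $u$ contributes at least $k$ symbols. So $f$ lies in the projection of ${\rtimes}\mathsf su$ or of $u\mathsf t{\ltimes}$, and we use $\mathsf sue_0$ or $e_0u\mathsf t$. □

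**Theorem 2.**

(a) *It is PSPACE-complete whether a given DFA recognizes an MTSL language, when the alphabet is part of the input.*

(b) *There are constants $d,\delta>0$ such that, for all $n\ge13$ and $m\ge(2n)^d$, some MTSL language over $n$ symbols has a DFA with at most $m$ states and is not MTSL-$k$ for any $k\le m^{\delta n^2}$.*

*Proof.* (a) Theorem 1 gives the upper bound. By Lemmas 4 and 5, $L$ is MTSL iff the graph is acyclic. We reduce from the PSPACE-complete problem of deciding whether DFAs $A_1,\dots,A_h$ have empty intersection (Kozen, 1977).

Let $p$ be least such that $2^p$ exceeds the product of their sizes. A vertex encodes a state of each $A_i$, an input symbol, and a $p$-bit counter. There are two kinds of edges:

- A *step* increases the counter by one, without overflow, and advances every $A_i$ on the stored symbol.
- A *reset* requires all states to be final, makes them initial, and sets the counter to zero.

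Either kind may store any new symbol. Bit strings that are not valid codes have no edges.

Use one checker for each $A_i$ and one for each counter bit. Each remembers its position, the few states, symbols or bits relevant to it, and whether the new counter is zero. These checkers have polynomial size. Add checkers that accept everything until their number is a square $r^2\ge4$.

Every cycle contains a reset, and the symbols read between consecutive resets form a string accepted by all $A_i$. Conversely, a shortest common string has length below $2^p$ and gives a cycle. So $L$ is MTSL iff the intersection is empty.

(b) Put $r=\lfloor(n-7)/3\rfloor\ge n/8$ and $\ell=r^2p$. Read a vertex as a number with $r^2$ digits in base $2^p$. Assign one checker to each digit, verifying that this digit of $Y$ agrees with that of $X+1$. The top checker also rejects overflow. Each checker needs only its position, one digit and a constant number of bits.

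The graph is a path through $2^{r^2p}$ vertices. By Lemmas 4 and 5, $L$ is MTSL but requires width greater than $2^{r^2p}$. Banning any unused alphabet symbols preserves both facts.

For $2^p\ge n$, the DFA for $L$ has at most $2^{dp}$ states, for an absolute constant $d$. Given $m\ge(2n)^d$, take $p=\lfloor(\log_2m)/d\rfloor$. Then $2^p\ge n$, $2^{dp}\le m$, and $2^{r^2p}\ge m^{n^2/(128d)}$. □

## 7 Trees

The procedure for strings relies on the regularity of the sets $F_T$. On trees, erasing internal nodes can turn an entire yield into a string of sisters, and such strings can form any context-free language.

### 7.1 Undecidability

We begin with the computation-history construction of Hartmanis (1967).

**Lemma 6.** *From a deterministic Turing machine one can compute context-free grammars, without empty rules, for languages $Y_1,Y_2\subseteq\{0,1\}^+$ with the following properties. If the machine accepts the empty input, then $Y_1\cap Y_2\ne\varnothing$. If it halts and rejects, then $Y_1\cap Y_2=\varnothing$, and the common prefixes of a string in $Y_1$ and a string in $Y_2$ have bounded length.*

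*Proof.* Arrange that halting configurations have no successor and that acceptance takes an odd number of steps. Write $C_0$ for the initial configuration, $\vdash$ for the successor relation, and $C^R$ for the reversal of $C$. The following languages are effectively context-free (Hartmanis, 1967):

$$Y_1=\{C\#D^R\#:C\vdash D\}^+,$$

$$Y_2=C_0\#\,\{C^R\#D\#:C\vdash D\}^*\,\{C^R\#:C\text{ accepting}\}.$$

An accepting history $C_0\#C_1^R\#C_2\#\cdots$ belongs to both.

In a common prefix, $Y_2$ fixes field $0$. Thereafter $Y_1$ determines each odd field from its predecessor, and $Y_2$ determines each even field. So every common prefix is a prefix of the actual history. If the machine rejects, this history is finite and has no accepting configuration.

Finally, apply a fixed-length binary code. □

Combine the two grammars, using disjoint nonterminals and start symbols $S_1,S_2$. Add a new start symbol with rules $S\to S$, $S\to S_1$ and $S\to S_2$. A derivation has *type* 1 or 2 according to which of the last two rules it uses. Number all the rules $1,\dots,h$.

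We code derivations over the alphabet

$$\Sigma=\{\mathsf r,\mathsf a,\mathsf b,\mathsf d,\mathsf c_0,\mathsf c_1,\mathsf z_0,\mathsf z_1,0,1\}.$$

If rule $\rho$ is $A\to X_1\cdots X_p$ and $i\in\{0,1\}$, put

$$\mathrm{row}_i(\rho)=\mathsf z_i^{\rho+1}\,x_1\,\mathsf z_i\,x_2\,\mathsf z_i\cdots\mathsf z_i\,x_p\,\mathsf z_i^{h+2-\rho}.$$

Here $x_j=X_j$ for a terminal, and $x_j=\mathsf c_{1-i}$ for a nonterminal. In a *coded derivation*, a node applying $\rho$ at depth congruent to $i$ modulo 2 has label $\mathsf c_i$ and daughter string $\mathrm{row}_i(\rho)$. The top node has depth 0. Terminals and the *spacers* $\mathsf z_0,\mathsf z_1$ are leaves.

For coded derivations $x,y$ from $S$, write $[x,y]$ for the tree $\mathsf r(\mathsf a,x,\mathsf b,y,\mathsf d)$. Let

$$L=\{[x,y]:x\text{ has type 1 and }y\text{ has type 2}\}.$$

This tree language is effectively regular.

Call a factor *flat* if it consists of one node and a possibly empty string of consecutive daughters.

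**Lemma 7.** *If the machine halts and rejects, then $L$ is defined by finitely many constraints with flat factors.*

*Proof.* An *$i$-expansion* of $\rho$ is obtained from $\mathrm{row}_i(\rho)$ by replacing each $\mathsf c_{1-i}$ with $\mathrm{row}_{1-i}(\rho')$, for some rule $\rho'$ expanding the corresponding nonterminal. A *root expansion* is a string $\mathsf a\,\mathrm{row}_0(\rho)\,\mathsf b\,\mathrm{row}_0(\rho')\,\mathsf d$, where $\rho,\rho'$ expand $S$. Choose $K$ so that $K-1$ exceeds the lengths of all expansions and the prefix bound of Lemma 6.

Let $t$ obey every flat constraint with at most $K$ daughters that $L$ obeys. We show that $t\in L$, using the following consequence. If, on some tier, the daughter strings of a label in $L$ are all shorter than $K$, then each daughter string of that label in $t$ is a substring of one of them.

*The labels.* On the full tier, $t$ has only mother–daughter pairs found in $L$. So its root is its only $\mathsf r$, and $\mathsf a,\mathsf b,\mathsf d$ occur only as daughters of the root. Every $\mathsf c_i$ has daughters, all labelled in $\{\mathsf z_i,\mathsf c_{1-i},0,1\}$. All other non-root nodes are leaves.

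*The root.* On the tiers $\{\mathsf r,\mathsf a\}$ and $\{\mathsf r,\mathsf d\}$, the root cannot be the mother of $\ltimes$. So both $\mathsf a$ and $\mathsf d$ occur. The root's daughter string is a substring of $\mathsf a\mathsf c_0\mathsf b\mathsf c_0\mathsf d$, and must therefore be all of it.

On $\Sigma-\{\mathsf c_0\}$, the root's daughter string is a substring of a root expansion. It begins with $\mathsf a$ and ends with $\mathsf d$, so it equals that expansion. Thus both $\mathsf c_0$ daughters have rows of rules for $S$.

*The derivations.* Suppose a $\mathsf c_i$ node has daughter string $\mathrm{row}_i(\rho)$. On $\Sigma-\{\mathsf c_{1-i}\}$, each of its $\mathsf c_{1-i}$ daughters is replaced by a nonempty string without $\mathsf z_i$. The resulting string $\omega$ is a substring of an $i$-expansion $\omega'$ of some rule $\rho'$.

Each of $\omega,\omega'$ has exactly two maximal runs of $\mathsf z_i$ of length at least two, one at each end. Comparing the left runs gives $\rho\le\rho'$, and comparing the right runs gives $\rho'\le\rho$. Hence $\rho=\rho'$ and $\omega=\omega'$. Cutting at the $\mathsf z_i$'s shows that each $\mathsf c_{1-i}$ daughter has the row of a rule for the correct nonterminal. By induction on depth, $t=[x,y]$ for coded derivations $x,y$.

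*The types.* On $\{\mathsf r,\mathsf a,\mathsf b,\mathsf d,0,1\}$, the root has daughter string $\mathsf au\mathsf bv\mathsf d$, where $u,v$ are the derived strings. Suppose $x$ has type 2, so that $u\in Y_2$. The first $K$ symbols of $\mathsf au\mathsf b$, or all of them if there are fewer, must occur on this tier in some tree of $L$. So $u$ either belongs to $Y_1$ or shares a prefix of length $K-1$ with a member of $Y_1$. Both contradict Lemma 6. Thus $x$ has type 1. The same argument with $\mathsf bv\mathsf d$ shows that $y$ has type 2. □

**Lemma 8.** *If the machine accepts, then $L$ is not MTSL.*

*Proof.* Fix $u\in Y_1\cap Y_2$ and a width $k$. For $i=1,2$, let $x_i$ apply $S\to S$ exactly $2(k+1)$ times, then apply $S\to S_i$, and then derive $u$. Put

$$t=[x_1,x_2]\in L,\qquad t'=[x_2,x_1]\notin L.$$

We show that every factor of width at most $k$ in $\tau_T(t')$ occurs in $\tau_T(t)$.

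If $T$ contains none of $\mathsf c_0,\mathsf c_1,\mathsf z_0,\mathsf z_1$, the two projections are equal. Assume that it contains at least one.

For $1\le j\le k+1$, let *layer $j$* consist, in both derivations, of the nodes making the $(2j-1)$-th and $2j$-th applications of $S\to S$, together with their spacer daughters. The layers are disjoint, so a given occurrence of a factor of width at most $k$ avoids some layer $j$.

Exchanging the subtrees rooted at the two $\mathsf c_0$ nodes of layer $j$ turns $t'$ into $t$. On tier $T$, each of these subtrees becomes a nonempty sequence of adjacent sister subtrees. Exchanging the two sequences turns $\tau_T(t')$ into $\tau_T(t)$.

The first and last roots of each sequence belong to layer $j$: their label is the first of $\mathsf c_0,\mathsf z_0,\mathsf c_1,\mathsf z_1$ that lies in $T$. So the exchange preserves every sibling edge that avoids this layer.

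If $T$ contains $\mathsf c_0$ or $\mathsf c_1$, then all roots of the sequences belong to layer $j$. Otherwise the two sequences have the same mother. In either case, the exchange preserves every mother–daughter edge that avoids the layer.

The occurrence therefore survives in $\tau_T(t)$. Hence $t'\in\mathrm{cl}_k(L)-L$, and $k$ was arbitrary. □

**Theorem 3.** *Over a fixed alphabet of ten symbols, it is undecidable whether a regular tree language is MTSL. No computable function of its automaton bounds the least width of an MTSL tree language.*

*Proof.* No decidable set contains all machines that accept the empty input and excludes all that reject it. By Lemmas 7 and 8, a membership test would provide such a set.

For a given $k$, there are finitely many constraints of width at most $k$, and each is MSO-definable. So $\mathrm{cl}_k(L)$ is effectively regular and can be compared with $L$. A computable width bound would therefore give a membership test. □

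Syntactic analyses such as Graf (2022) state their constraints differently. A *daughter-string grammar* assigns to each tier and label a language of permitted daughter strings, with leaves having the empty string. The result extends to these grammars.

**Corollary 1.** *Let $\mathcal K$ be any class of string languages with $\mathrm{SL}\subseteq\mathcal K\subseteq\mathrm{MTSL}$. It is undecidable whether a regular tree language has a daughter-string grammar with all its string languages in $\mathcal K$.*

*Proof.* In the rejecting case, the flat constraints of Lemma 7 give SL daughter languages.

In the accepting case, let $k$ bound the widths in a proposed grammar for $L$, and take $t,t'$ from Lemma 8. The exchange can change a daughter string only on a tier containing a spacer and neither $\mathsf c_i$. There it affects only the common mother. On a further string tier without spacers, that daughter string is unchanged. On a string tier with a spacer, every substring of length at most $k$, end markers included, avoids some layer and survives the exchange. So the grammar accepts $t'$ whenever it accepts $t$. □

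### 7.2 Sibling Order

Now let factors use the transitive closure of the immediate-sibling relation in its place. Call the resulting class *order-MTSL*. Two published results are needed:

- The set of subsequences of a context-free language is effectively regular (van Leeuwen, 1978).
- Given a regular language $N$ of finite trees and an MSO formula $\varphi(X)$, it is decidable whether there is a $k$ such that every tree in $N$ has a set $X$ of at most $k$ nodes satisfying $\varphi$ (Colcombet and Löding, 2010). This is a case of boundedness for cost MSO. It applies to unranked trees through the first-child, next-sibling encoding.

**Theorem 4.** *Given regular tree languages $P,N$ and a set $\mathcal T$ of tiers, it is decidable whether an order-MTSL grammar using only tiers in $\mathcal T$ separates $P$ from $N$.*

*Proof.* Assume $P\ne\varnothing$. A *fragment* is a nonempty set of nodes connected by mother–daughter edges, read as an ordered labelled tree. Each fragment is a factor in the new signature. Conversely, an occurrence of a width-$k$ factor lies in a fragment with at most $k+1$ nodes, obtained by adding the mother of its highest nodes if necessary. It therefore suffices to consider bans on fragments.

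Let $\Phi_T$ be the set of fragments of the trees $\tau_T(t)$ with $t\in P$. We first show that $\Phi_T$ is effectively regular.

Take a nondeterministic tree automaton for $\{{\rtimes}(t):t\in P\}$ in which every state determines its node's label and occurs in an accepting run. Let $H_q$ be the regular language of state strings permitted below state $q$. Call $q$ a *tier state* if its label lies in $T\cup\{\rtimes\}$.

Let $C_q$ consist of the strings of tier states obtained from $H_q$ by repeatedly replacing a non-tier state $q'$ with a string of $H_{q'}$. This language is context-free. Its set of subsequences, $D_q$, is therefore effectively regular.

Apart from the lone node $\ltimes$, a tree belongs to $\Phi_T$ iff its nodes other than $\ltimes$ leaves can be assigned tier states, matching their labels, so that each node in a state $q$ satisfies one of these conditions:

- Its daughters' states form a string in $D_q$.
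- Its only daughter is $\ltimes$, and the empty string belongs to $C_q$.

Necessity follows by restricting an accepting run. For sufficiency, restore the omitted daughters and erased nodes using the definition of $C_q$. Since every state occurs in an accepting run, the restored daughters can be completed to subtrees, and the top node can be placed in an accepting context. Thus $\Phi_T$ is effectively regular.

The mother relation and sibling order on a tier are MSO-definable in the original tree. So there is an MSO formula $\varphi(X)$ saying that, for some $T\in\mathcal T$, the set $X$ consists of the non-marker nodes of a fragment of $\tau_T(t)$ outside $\Phi_T$. The included markers are specified by a further set variable and a finite disjunction.

Such a fragment has at most $2|X|+2$ nodes. Hence a separating grammar exists iff, for some $k$, every $t\in N$ has a set $X$ of at most $k$ nodes satisfying $\varphi$. This is decidable by the second cited result. □

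Strings are trees without branching, so Theorem 4 also decides MTSL definability for string languages with prescribed tiers. By trying every set of tiers, one can test whether a regular string pattern has a grammar whose tiers are pairwise nested or disjoint, the restriction proposed by Aksënova and Deshmukh (2018).

## 8 Conclusion

MTSL has parallel definitions over strings and trees, but only the string version can be tested on arbitrary regular patterns. For a string pattern with $m$ states over $n$ symbols, a search through wider factors can stop at width $(mn)^{O(n^2)}$, and this exponent cannot be improved in general. For trees with immediate siblinghood, no stopping point can be computed from the automaton. Sibling order restores decidability while retaining constraints on which sister comes first.

These results concern definability and width, and they give no bound on the data a learner needs. Future work could determine the complexity of the problem in Theorem 4, and whether the time exponent $O(n^3)$ of Algorithm 1 can be reduced. On the empirical side, it would be useful to know which tier-based analyses of syntax depend on adjacency between sisters and which need only their order.
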